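# THE PRICE OF ONE PRIORITY REFRESH IN COUPLED REVEAL ORDERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preference training for masked diffusion compares candidates under random reveal orders. When priorities are fixed in advance, shared Gumbels minimize the expected Kendall distance of every candidate pair at once. We show that one refresh of the priorities destroys this guarantee, even approximately and for every sampler. In our model, a uniformly random half of the $n$ positions is revealed first, and the priorities of the rest may depend on that half. Suppose this dependence is affine, with offsets and absolute row and column sums at most $a\in(0,1]$. Over groups of unrestricted size, the best possible approximation to the pairwise optima is then $\Theta(\sqrt n)$, with constants independent of $a$. Shared Gumbels attain this order. The lower bound uses a Bell-type inequality on exponentially many candidates. For arbitrary priorities bounded by a fixed $a$, the best factor for $2\le K\le 2^n$ candidates is $\Theta(\log K)$, the largest order possible in any metric space.

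## 1 INTRODUCTION

A masked diffusion model scores a completed candidate by revealing some of its tokens and predicting the others. Preference losses compare these scores, so they depend on how the candidates' masks are drawn together. Candidate-specific Context Coupling (C³) gives each candidate a Plackett–Luce reveal order and generates all orders from one Gumbel array (Anonymous, 2026). Its Proposition 1 shows that this single draw is Kendall-optimal for every pair. Each order can therefore serve all of its candidate's comparisons at no extra Kendall cost.

That result requires priorities fixed before sampling. C³ reads them from the completed input, where each token is already visible. A natural alternative uses the same number of model evaluations: reveal a random half, evaluate the model there, and order the masked positions by the result. This suggests two questions: *can any sampler stay nearly optimal for all pairs after such a refresh, and how much could be gained by replacing shared Gumbels?*

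We measure the loss by the *coupling ratio*. This is the smallest factor within which one joint law matches the optimal Kendall cost of every pair. Throughout, the first half is uniform and there is one refresh. If the new priorities ignore the revealed half, the ratio is 1. One might expect weak dependence to keep it close to 1. Instead, the ratio jumps by a polynomial factor at every positive strength.

**Contributions. Lower bound for every sampler:** For each $a\in(0,1]$, we construct $\exp(O(n\log(n/a)))$ candidates with affine priorities of strength $a$. Any two that differ in one symbol can be coupled with $O(a\sqrt n)$ expected inversions. Every joint law has $\Omega(an)$ on average over those pairs. At a small loss scale, a version of the construction gives the same factor for the logistic preference discrepancy. **Matching guarantee:** For large $n$, shared Gumbels are within $O(\sqrt n)$ of optimal for every pair of affine selectors of strength at most 1. **Nonlinear selectors:** For arbitrary priorities bounded by a fixed $a\in(0,1]$, the ratio is $\Theta(\log K)$ for $2\le K\le 2^n$ candidates.

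## 2 RELATED WORK

**Context-dependent reveal orders.** Sorting Gumbel-perturbed priorities samples the Plackett–Luce law (Kool et al., 2019), and C³ proves simultaneous Kendall optimality for shared keys (Anonymous, 2026). PAPL and PUMA use confidence on partial inputs during training (Peng et al., 2026; Kim et al., 2026). In ranking theory, contextual repeated selection makes utilities linear in the remaining items, and its estimation theory assumes bounded row sums (Seshadri et al., 2020). Our affine selectors apply an interaction of this form once.

**Simultaneous couplings.** For the discrete metric, the ratio is at most 2 (Kleinberg & Tardos, 2002; Angel & Spinka, 2019). Li & Anantharam (2019) define it for general costs. They prove that it is at most $23.1\log K$ for $K\ge2$ laws on a complete separable metric space, and at most $55.7(1+\log|\mathcal X|)$ on a finite metric space $\mathcal X$. Khot & Naor (2006) use cosets of codes to show that transport on the $n$-cube needs $L_1$ distortion $\Omega(n)$. This bounds the ratio from below for unrestricted laws. Our Theorem 3 adapts their idea, with the expander argument of Linial et al. (1995), to bounded selectors.

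Our main result determines the ratio for a weakly dependent family with only $O(n^2)$ parameters. The general upper bound gives $O(n\log n)$ there, and the code construction does not apply. Our lower bound borrows the distinction between non-signaling and local correlations (Clauser et al., 1969; Popescu & Rohrlich, 1994), together with Lindsey's bound for Hadamard matrices (see Chor & Goldreich, 1988). Our upper bound uses the Lipschitz truncation technique of Sobolev theory (see Hajłasz, 1996).

## 3 PRELIMINARIES

**Orders and transport.** Let $n$ be divisible by 4 and put $k=n/2$. Write $r_\pi(\ell)$ for the rank of position $\ell$ in an order $\pi$, and $d_{\rm K}$ for the number of pairs on which two orders disagree. Diaconis & Graham (1977) prove

$$d_{\rm K}(\pi,\pi')\le\sum_\ell|r_\pi(\ell)-r_{\pi'}(\ell)|\le2d_{\rm K}(\pi,\pi').\tag{1}$$

Let $W(P,Q)$ be the minimum of $\mathbb E d_{\rm K}$ over couplings of $P$ and $Q$. By Kantorovich duality, it equals the maximum of $\mathbb E_Pf-\mathbb E_Qf$ over 1-Lipschitz $f$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants. Unmarked vector norms are Euclidean. The logistic function is $\sigma$, and $\kappa=\sigma'(4)$.

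**Selectors with one refresh.** A *selector* $g$ maps each $k$-subset $S\subseteq[n]$ to priorities $g(S)\in\mathbb R^n$. Its law $P_g$ first reveals $k$ uniformly random positions in uniformly random order. Call their set $S$, and call the other positions *masked*. The masked positions follow in decreasing order of the keys $g_\ell(S)+G_\ell$, where the $G_\ell$ are independent standard Gumbels. For $a\in(0,1]$, we consider two classes:

- $\mathcal A_a$ contains the *affine selectors of strength* $a$. These have $g(S)=b+J\mathbf 1_S$, where $\|b\|_\infty$ and all absolute row and column sums of $J$ are at most $a$.
- $\mathcal B_a$ contains all selectors with $\|g(S)\|_\infty\le a$ for every $S$.

**Coupling ratio.** For a class $\mathcal F$, let $\rho(\mathcal F,K)$ be the least $\rho\ge1$ such that every group of at most $K$ selectors $g_i\in\mathcal F$ has a joint law satisfying

$$\pi_i\sim P_{g_i},\qquad \mathbb E d_{\rm K}(\pi_i,\pi_j)\le\rho\,W(P_{g_i},P_{g_j})\quad\text{for all }i,j.$$

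The joint law may depend on the whole group and use unlimited computation. Put $\rho(\mathcal F)=\sup_K\rho(\mathcal F,K)$.

**The shared sampler.** Give all candidates the same first half and the same Gumbels. Each masked pair is then ordered by thresholding a common logistic variable. As in C³, the expected Kendall distance is

$$D(g,g')=\mathbb E_S\sum_{\substack{\ell<p\\ \ell,p\notin S}}\big|\sigma(g_\ell-g_p)-\sigma(g'_\ell-g'_p)\big|,\tag{2}$$

with priorities evaluated at $S$. If $g$ and $g'$ ignore $S$, this equals $\sum_{\ell<p}|P_g(\ell\text{ before }p)-P_{g'}(\ell\text{ before }p)|$. Every coupling costs at least that much, so such selectors have ratio 1.

## 4 COUPLING AFTER A PRIORITY REFRESH

Section 4.1 constructs a group that no sampler couples well, and Section 4.2 gives the matching guarantee. Section 4.3 turns to the preference loss, and Section 4.4 to nonlinear selectors. Appendix A contains the proofs.

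### 4.1 A GROUP WITH INCOMPATIBLE PAIRWISE OPTIMA

**Candidates and priorities.** Fix an integer $1\le d\le n/4$ and $0<\epsilon\le1/(2d)$. Let $q=2^r$ be the least power of two with $\sqrt q\ge32/(\kappa\epsilon)$. On the alphabet $\mathcal V=\mathbb F_2^r$, put $H(s,t)=(-1)^{s\cdot t}$.

Positions $1,\dots,d$ are *targets*. Among the other positions, choose disjoint *control pairs* $(c_j,c_j')$ for $j\le d$. A candidate $y=(s,t)\in\mathcal V^d\times\mathcal V^d$ assigns one symbol to each target and one to each control pair. Its target priorities are

$$g^y_\ell(S)=\epsilon\sum_{j=1}^dH(s_\ell,t_j)\,\xi_j(S),\qquad \xi_j(S)=\mathbf 1\{c_j\in S\}-\mathbf 1\{c_j'\in S\}.\tag{3}$$

All other priorities are zero, so $g^y\in\mathcal A_{2d\epsilon}$. The group contains all $q^{2d}$ candidates. Write $P_y=P_{g^y}$, and call two candidates *neighbors* if they differ in exactly one symbol.

**Theorem 1** (Lower bound for every coupling). *In this group, all neighbors satisfy $W(P_y,P_{y'})\lesssim\epsilon n\sqrt d$. Every joint law with marginals $\pi_y\sim P_y$ satisfies*

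$$\operatorname*{avg}_{y,y'\ {\rm neighbors}}\mathbb E d_{\rm K}(\pi_y,\pi_{y'})\gtrsim\epsilon nd.$$

*In particular, taking $\epsilon=a/(2d)$ for $a\in(0,1]$ gives $\rho(\mathcal A_a,K)\gtrsim\sqrt d$ with $\log K\lesssim d\log(2d/a)$.*

A changed target symbol can be absorbed by moving that target. A changed control symbol alters many priorities, but it can mostly be absorbed by occasionally exchanging $c_j$ and $c_j'$. A joint law that did both would make target $\ell$ nearly insensitive to $t_j$, and control pair $j$ nearly insensitive to $s_\ell$. Such responses cannot reproduce a correlation proportional to $H(s_\ell,t_j)$. Appendix A.2 makes this quantitative. The lower bound also holds for every larger family, including two-pass selectors with arbitrary first-pass priorities.

### 4.2 SHARED GUMBELS ATTAIN THE OPTIMAL ORDER

**Theorem 2** (Matching upper bound). *There is an absolute $n_0$ such that, for $n\ge n_0$ and all $g,g'\in\mathcal A_1$,*

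$$D(g,g')\lesssim\sqrt n\,W(P_g,P_{g'}).$$

*Hence $\rho(\mathcal A_a)=\Theta(\sqrt n)$ as $n\to\infty$, uniformly in $a\in(0,1]$.*

The argument for fixed priorities no longer works, because differences in pairwise order probabilities can cancel when averaged over $S$. Appendix A.3 bounds $W$ from below with a bilinear statistic of the two halves. A truncation makes that statistic Lipschitz while retaining half of its mean difference.

### 4.3 CONSEQUENCES FOR THE PREFERENCE LOSS

Following C³, draw shared progress and a shared binomial reveal count $N$, independently of the orders. We take uniform progress, which makes $N$ uniform on $\{0,\dots,n\}$. Candidate $y$ reveals the set $X_y$ of the first $N$ entries of $\pi_y$.

Give all candidates one score $A$ with $|A(X)-A(X')|\le|X\triangle X'|$. In the notation of C³, this means $V_{ij}=0$ and $L_j=1$. Assign distinct rewards, and put $M=A(X_y)-A(X_{y'})$ when $y$ is preferred to $y'$. With $\ell_\beta(z)=\log(1+e^{-\beta z})$, the preference discrepancy is

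$$\Delta=\operatorname*{avg}_{\rm neighbors}\big[\mathbb E\ell_\beta(M)-\ell_\beta(\mathbb EM)\big].$$

**Corollary 1** (The cost of reusing one context). *Let $n$ be sufficiently large, $a\in(0,1]$, and $0<\beta\le1/n$. Take the group of Section 4.1 with $d=n/4$ and $\epsilon=a/(dn)$. There are separate order couplings for the neighbor pairs that give $\Delta\lesssim\beta^2\epsilon\sqrt n$ for every such score. For every joint law of the group's orders, some score $A(X)=\sum_{\ell\in X}w_\ell$ with $w\in\{\pm1\}^n$ gives $\Delta\gtrsim\beta^2\epsilon n$.*

Thus the factor $\sqrt n$ appears in the discrepancy itself when the coupling is chosen without knowledge of the score. The separation is multiplicative, and both quantities are small at these parameters. Appendix A.4 gives the proof.

### 4.4 NONLINEAR SELECTORS

**Theorem 3** (Optimal dependence on group size). *For each $a\in(0,1]$, there is $c_a>0$ such that, for all $n$ and all $K\ge2$,*

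$$c_a\min\{\log K,n\}\le\rho(\mathcal B_a,K)\lesssim\min\{\log K,n\log n\}.$$

The upper bounds are those of Li & Anantharam (2019). Appendix A.5 proves the lower bound. For $K\le2^n$, one bounded refresh already makes the ratio as large, up to a constant depending on $a$, as it is for arbitrary laws on arbitrary metric spaces.

## 5 CONCLUSION

The exact guarantee of C³ depends on fixing priorities before sampling. After a uniform first half, an affine refresh of any strength $a\in(0,1]$ raises the optimal ratio from 1 to $\Theta(\sqrt n)$, and shared Gumbels attain that order. These are worst-case statements about large groups, and we make no empirical claim about trained selectors. The matching upper bound for a nonuniform first half remains open, as does the exact dependence on $K$ for affine selectors.

## A ANALYSIS OF REFRESHED REVEAL ORDERS

### A.1 RANK FEATURES AND GUMBEL SHIFTS

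**Features of the two halves.** Put $x=2\mathbf 1_S-\mathbf 1$ and define

$$U_\ell(\pi)=\frac{4(k+1-r_\pi(\ell))_+}{k+1}-1\in[-1,3],\qquad Z_\ell(\pi)=-\frac{(r_\pi(\ell)-k)_+}{k}\in[-1,0].$$

Equation 1 gives

$$\|U(\pi)-U(\pi')\|_1\le\tfrac8k d_{\rm K}(\pi,\pi'),\qquad \|Z(\pi)-Z(\pi')\|_1\le\tfrac2k d_{\rm K}(\pi,\pi').\tag{4}$$

Under $P_g$, the vectors $U$ and $Z$ are independent given $S$. Their conditional means are $\mathbb E[U\mid S]=x$ and

$$m^g_\ell(S):=\mathbb E[Z_\ell\mid S]=-\frac{\mathbf 1\{\ell\notin S\}}k\Big(1+\sum_{p\notin S,\,p\ne\ell}\sigma(g_p-g_\ell)\Big).\tag{5}$$

Suppose $\|g\|_\infty,\|g'\|_\infty\le2$, and put $\delta=g-g'$. Group the terms $(\ell,p)$ and $(p,\ell)$, and use $\sigma'\ge\kappa$ on $[-4,4]$. With sums over masked pairs, this yields

$$\langle\delta,m^g-m^{g'}\rangle=\frac1k\sum_{\ell<p}(\delta_\ell-\delta_p)\big[\sigma(g_\ell-g_p)-\sigma(g'_\ell-g'_p)\big]\ge\frac\kappa k\sum_{\ell<p}(\delta_\ell-\delta_p)^2.\tag{6}$$

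**Lemma 1** (Shifted keys). *Let $\mu,\mu'$ be the laws of $u+G$ and $u+v+G$, and let $R=(\mu+\mu')/2$. Every bounded measurable $F$ satisfies*

$$|\mathbb E_{\mu'}F-\mathbb E_\mu F|\lesssim\min\{1,\|v\|\}\,\|F\|_{L^{4/3}(R)}.$$

*Proof.* Let $\mathcal L=\log(d\mu'/d\mu)$ and $\theta=\tanh(\mathcal L/2)$. Then $d\mu'-d\mu=2\theta\,dR$. By Hölder's inequality and $|\theta|\le1$, it suffices to show $\|\mathcal L\|_{L^4(R)}\lesssim\|v\|$ when $\|v\|\le1$. Under $\mu$, the variables $E_\ell=e^{-G_\ell}$ are independent unit exponentials, and

$$\mathcal L=\sum_\ell(v_\ell-e^{v_\ell}+1)-\sum_\ell(e^{v_\ell}-1)(E_\ell-1).$$

The first sum is $O(\|v\|^2)$. The second has independent centered terms, so its fourth moment is $O(\|v\|^4)$. Exchanging the two laws gives the same bound under $\mu'$. □

### A.2 PROOF OF THEOREM 1

Exchanging $c_j$ and $c_j'$ negates $\xi_j$ and preserves the law of $S$. Hence $\mathbb E\xi_i\xi_j=0$ for $i\ne j$, and $\mathbb E[\xi_j\mathbf 1\{\ell\notin S\}]=0$ for every target $\ell$. Also, $\mathbb E\xi_j^2=n/(2n-2)\in[1/2,1]$.

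**Changing a target symbol.** Changing $s_\ell$ changes only priority $\ell$, by an amount with second moment at most $4\epsilon^2d$. Since $\sigma'\le1/4$, Equation 2 bounds the cost by $k\epsilon\sqrt d/2$.

**Changing a control symbol.** Suppose $y$ and $y'$ differ at $t_j$. Deleting the $j$th term in Equation 3 gives the same selector $h$ for both. It therefore suffices to bound $W(P_y,P_h)$.

Write $g^y=h+\xi_jv$, where $v$ has entries $\pm\epsilon$ on the targets and zero elsewhere. Let $P^\pm$ be the laws of $h\pm\xi_jv$, so that $P^+=P_y$. Put $\bar P=(P^++P^-)/2$.

Let $\tau$ exchange $c_j$ and $c_j'$ in an order. This preserves $h$ and negates $\xi_j$, and both positions have priority zero. Thus $P^-(\tau\pi)=P^+(\pi)$. Moving mass $(P^+(\pi)-P^-(\pi))_+/2$ from each $\pi$ to $\tau\pi$ transforms $P^+$ into $\bar P$. Lemma 1, applied to indicators given the first half, shows that the total mass moved is $O(\epsilon\sqrt d)$. An exchange reverses fewer than $2n$ pairs, so

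$$W(P^+,\bar P)\lesssim\epsilon n\sqrt d.\tag{7}$$

Next compare $\bar P$ with $P_h$. Condition on the first half. The two conditional laws agree if $\xi_j=0$, so assume otherwise. Regard a 1-Lipschitz function $f$ of the order as a function of the masked keys. With $u=h(S)$ and $F(z)=f(z+v)-f(z)$, twice the difference of its conditional means is

$$\mathbb Ef(u+v+G)+\mathbb Ef(u-v+G)-2\mathbb Ef(u+G)=\mathbb EF(u+G)-\mathbb EF(u-v+G).$$

We have $|F(z)|\le Y(z)$, where $Y$ counts masked pairs that contain a target and have key gap at most $2\epsilon$. At most $dk$ masked pairs contain a target. The Gumbel density is at most $1/e$, so each pair is counted with probability at most $2\epsilon$, whatever the priorities. Two distinct pairs are both counted with probability at most $4\epsilon^2$; if they share a position, condition on its key. Therefore $\mathbb EY^2\le\epsilon dn+(\epsilon dn)^2$. Lemma 1 and duality give

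$$W(\bar P,P_h)\lesssim\epsilon\sqrt d\,\big(\epsilon dn+\sqrt{\epsilon dn}\big).\tag{8}$$

Since $\epsilon d\le1/2$, Equations 7 and 8 prove the pairwise bound.

**A correlation forced by the marginals.** Fix any joint law of the array $(\pi_y)$. Independently, draw $y=(s,t)$ uniformly. Let $\zeta_j=(U_{c_j}-U_{c_j'})/2$, so that $|\zeta_j|\le2$ and $\mathbb E[\zeta_j\mid S]=\xi_j$. Conditional independence of $U$ and $Z$ gives

$$\Xi:=\sum_{\ell,j\le d}\mathbb E\big[H(s_\ell,t_j)Z_\ell(\pi_y)\zeta_j(\pi_y)\big]=\epsilon^{-1}\mathbb E\langle g^y,m^{g^y}\rangle.$$

For the zero selector, $m^0_\ell$ is a constant multiple of $\mathbf 1\{\ell\notin S\}$. Hence $\mathbb E\langle g^y,m^0\rangle=0$. Apply Equation 6 with $g'=0$, keeping only pairs of a target and a non-target. At least $k-d\ge k/2$ non-targets are masked, so

$$\epsilon\,\Xi\ge\frac\kappa2\sum_{\ell\le d}\mathbb E\big[\mathbf 1\{\ell\notin S\}(g^y_\ell)^2\big].$$

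Complementing $S$ negates $g^y$. Each expectation on the right is therefore $\frac12\mathbb E(g_\ell^y)^2\ge\epsilon^2d/4$. We conclude that

$$\Xi\ge\kappa\epsilon d^2/8.\tag{9}$$

**A Bell-type upper bound.** Let $y^{[j]}$ be $y$ with $t_j$ independently resampled, and let $y^{(\ell)}$ be $y$ with $s_\ell$ independently resampled. Fix $\ell$ and $j$. Condition on the array of orders, on the fresh symbols, and on all symbols of $y$ except $s_\ell$ and $t_j$.

Then $Z_\ell(\pi_{y^{[j]}})$ is a function of $s_\ell$ alone, and $\zeta_j(\pi_{y^{(\ell)}})$ is a function of $t_j$ alone. These two symbols are independent and uniform. Since $HH^\top=qI$,

$$\Big|\mathbb E\big[H(s_\ell,t_j)Z_\ell(\pi_{y^{[j]}})\zeta_j(\pi_{y^{(\ell)}})\big]\Big|\le\frac{\sqrt q\cdot\sqrt q\cdot2\sqrt q}{q^2}=\frac2{\sqrt q}.$$

Substituting these two factors into the $(\ell,j)$ term of $\Xi$ changes that term by at most

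$$2\,\mathbb E|Z_\ell(\pi_y)-Z_\ell(\pi_{y^{[j]}})|+\mathbb E|\zeta_j(\pi_y)-\zeta_j(\pi_{y^{(\ell)}})|.$$

Sum over $\ell$ and $j$ and apply Equation 4:

$$\Xi\le\frac{2d^2}{\sqrt q}+\frac4k\Big(\sum_j\mathbb Ed_{\rm K}(\pi_y,\pi_{y^{[j]}})+\sum_\ell\mathbb Ed_{\rm K}(\pi_y,\pi_{y^{(\ell)}})\Big).$$

Let $\bar D$ be the average cost over neighbors. The expression in parentheses equals $2d(1-1/q)\bar D$. The first term is at most $\kappa\epsilon d^2/16$ by the choice of $q$. Comparing with Equation 9 gives $\bar D\ge\kappa\epsilon dk/128$. □

### A.3 PROOF OF THEOREM 2

**A variance inequality.** Generate the first half from a uniform permutation $\omega$, and let $\omega^{ij}$ exchange labels $i$ and $j$. The walk that exchanges two independent uniform labels has spectral gap $2/n$ (Diaconis & Shahshahani, 1981). Thus

$$\operatorname{Var}F\le\frac1{2n}\sum_{i<j}\mathbb E\big(F(\omega^{ij})-F(\omega)\big)^2.$$

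In particular, for any vector-valued function $w$,

$$|F(\omega^{ij})-F(\omega)|\le\sum_{\ell\in\{i,j\}}\big(w_\ell(\omega)+w_\ell(\omega^{ij})\big)\ \text{ for all }\omega,i,j\quad\Longrightarrow\quad\operatorname{Var}F\le4\mathbb E\|w\|^2.\tag{10}$$

Below, absolute values of vectors and matrices are entrywise.

**Removing redundant parameters.** Write $\delta=g-g'=u_0+B_0x$. The row and column bounds imply $\|B_0\|_{\rm op}\le1$. Let $\Pi=I-\mathbf 1\mathbf 1^\top/n$.

For $z\in\mathbb R^n$, the diagonal of $\Pi\operatorname{diag}(z)\Pi$ is $(1-2/n)z+n^{-2}(\mathbf 1^\top z)\mathbf 1$. As an operator on $\ell_\infty$, this map is within $3/n$ of the identity. For $n\ge6$, we can therefore choose $\|z\|_\infty\le2$ so that

$$B=\Pi(B_0-\operatorname{diag}z)\Pi$$

has zero diagonal. Its rows and columns sum to zero, and $\|B\|_{\rm op}\le3$. Put

$$u=\Pi(u_0-z),\qquad v=u+Bx,\qquad \mathcal N^2=\|u\|^2+\|B\|_F^2.$$

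We have $\Pi x=x$, and $x_\ell=-1$ on masked positions. Hence $\delta-v$ is constant on the masked positions, and we may replace $\delta$ by $v$ when ordering them. If $\mathcal N=0$, then $D(g,g')=0$. Assume $\mathcal N>0$.

**The cost of shared Gumbels.** Generate $x$ by choosing a uniform perfect matching and assigning opposite signs within each pair, independently across pairs. Given the matching, $Bx$ is a random signed sum of vectors whose squared norms total at most $2\|B\|_F^2$. Expanding the fourth power gives $\mathbb E\|Bx\|^4\le12\|B\|_F^4$, and likewise for $B^\top$. With Equation 2, we obtain

$$\mathbb E\|v\|^4\lesssim\mathcal N^4,\qquad D(g,g')\le\tfrac k4\mathbb E\|v\|_1\lesssim n^{3/2}\mathcal N.\tag{11}$$

It remains to prove $W(P,Q)\gtrsim n\mathcal N$, where $P=P_g$ and $Q=P_{g'}$.

**A separating statistic.** Put $\bar z=\mathbb E_PZ$ and

$$f=\langle Z-\bar z,u+BU\rangle,\qquad\gamma=\mathbb E_Pf-\mathbb E_Qf=\mathbb E\langle m^g-m^{g'},v\rangle.$$

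The vector $m^g-m^{g'}$ is supported on masked positions and sums to zero. Equation 6 therefore gives

$$\gamma/\kappa\ge\mathbb E\sum_{\ell\notin S}v_\ell^2-\frac1k\mathbb E\Big(\sum_{\ell\notin S}v_\ell\Big)^2.$$

Given $\ell\notin S$, the other coordinates of $x$ are exchangeable and sum to 1. The product of any two of them thus has mean $-1/(n-1)$. Row $\ell$ of $B$ has zero diagonal entry and zero sum. So $(Bx)_\ell$ has conditional mean zero and conditional second moment $\frac n{n-1}\sum_pB_{\ell p}^2$. The first term is consequently at least $\mathcal N^2/2$.

The same calculation shows that $\sum_{\ell\notin S}v_\ell$ has mean $\frac12\sum_\ell u_\ell=0$. This sum equals $-\langle x,v\rangle/2$, because $\sum_\ell v_\ell=0$. If a transposition changes $(x,v)$ to $(x',v')$, then

$$\langle x',v'\rangle-\langle x,v\rangle=\langle x'-x,v'+B^\top x\rangle.$$

Equation 10, with $w=2|v|+2|B^\top x|$, bounds the variance by $O(\mathcal N^2)$. The second term is therefore $O(\mathcal N^2/k)$. For large $n$,

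$$\gamma\ge\kappa\mathcal N^2/4.\tag{12}$$

**Moment bounds.** Define $\Psi=\|u+BU\|+\|B^\top(Z-\bar z)\|$. We claim that, under both $P$ and $Q$,

$$\mathbb E\Psi^2\lesssim\mathcal N^2,\qquad\operatorname{Var}f\lesssim\mathcal N^2.\tag{13}$$

Fix either selector, with matrix $J$ and conditional mean $m$. Exchanging $i$ and $j$ changes only coordinates $i$ and $j$ of $U$, each by at most 4. It changes priority $p$ by at most $|J_{pi}|+|J_{pj}|$. For $\ell\notin\{i,j\}$, it replaces at most one summand of Equation 5. By the column bound, $m_\ell$ then changes by at most $|J_{\ell i}|+|J_{\ell j}|+2/k$. Coordinates $i$ and $j$ change by at most 1. The entrywise change of $m$ is thus at most $T(e_i+e_j)$, where

$$T=I+|J|+\mathbf 1\mathbf 1^\top/k,\qquad\|T\|_{\rm op}\le4.$$

For each fixed vector $h$, Equation 10 now gives $\operatorname{Var}\langle h,U\rangle\lesssim\|h\|^2$ and $\operatorname{Var}\langle h,m\rangle\lesssim\|h\|^2$.

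Given the first half, resampling $G_\ell$ shifts every other position's rank by at most one. It changes $\langle h,Z\rangle$ by at most $|h_\ell|+\|h\|_1/k$. The Efron–Stein inequality bounds the conditional variance by $3\|h\|^2$. Hence the covariance matrices of $U$ and $Z$ both have operator norm $O(1)$.

Since $\mathbb EU=0$, this proves the first bound in Equation 13 under $P$. Under $Q$, we must also bound $B^\top(\mathbb E_QZ-\bar z)$. Equation 5 gives $|m^g_\ell-m^{g'}_\ell|\le(|v_\ell|+\|v\|_1/k)/4$. Thus $\|\mathbb E_QZ-\bar z\|\lesssim\mathbb E\|v\|\lesssim\mathcal N$, and $\|B\|_{\rm op}\le3$ completes the bound.

Finally, the conditional variance of $f$ given the first half is at most $3\|u+BU\|^2$. Its conditional mean is $\langle m-\bar z,u+BU\rangle$. A transposition taking $(m,U)$ to $(m',U')$ changes this mean by

$$\langle m'-m,u+BU'\rangle+\langle B^\top(m-\bar z),U'-U\rangle.$$

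Apply Equation 10 with $w=T^\top|u+BU|+4|B^\top(m-\bar z)|$. Jensen's inequality gives $\mathbb E\|w\|^2\lesssim\mathbb E\Psi^2$, which proves Equation 13.

**Lipschitz truncation.** Let $Z,U$ and $Z',U'$ be the features of two orders $\pi$ and $\pi'$. Then

$$f(\pi)-f(\pi')=\langle Z-Z',u+BU\rangle+\langle B^\top(Z'-\bar z),U-U'\rangle.$$

By Equation 4, its absolute value is at most $\frac8k(\Psi(\pi)+\Psi(\pi'))\,d_{\rm K}(\pi,\pi')$.

Let $L\ge1$ be a large constant, chosen below; implicit constants do not depend on it. Put

$$R=\tfrac12(P+Q),\qquad\mathcal I=[\mathbb E_Qf-L\mathcal N,\ \mathbb E_Pf+L\mathcal N],\qquad\Omega=\{\Psi\le L\mathcal N,\ f\in\mathcal I\}.$$

Equation 13 and Chebyshev's inequality give $R(\Omega^c)\lesssim L^{-2}$, so $\Omega$ is nonempty for large $L$. On $\Omega$, the function $f$ is Lipschitz with constant $L'=16L\mathcal N/k$. Let $\tilde f(\pi)$ be $\min_{\pi'\in\Omega}\{f(\pi')+L'd_{\rm K}(\pi,\pi')\}$, clipped to $\mathcal I$. Then $\tilde f$ is $L'$-Lipschitz everywhere and equals $f$ on $\Omega$.

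The error $F=f-\tilde f$ satisfies $|F|\le(|f-\mathbb E_Pf|+\gamma+2L\mathcal N)\mathbf 1_{\Omega^c}$. Consequently,

$$\|F\|_{L^2(R)}\lesssim\mathcal N+\gamma,\qquad\|F\|_{L^{4/3}(R)}\le\|F\|_{L^2(R)}R(\Omega^c)^{1/4}\lesssim(\mathcal N+\gamma)L^{-1/2}.$$

Apply Lemma 1 given the first half, with shift $v$, and then apply Hölder's inequality over the first half. Equations 11 and 12 yield

$$|\mathbb E_PF-\mathbb E_QF|\lesssim\min\{1,\mathcal N\}(\mathcal N+\gamma)L^{-1/2}\le(\mathcal N^2+\gamma)L^{-1/2}\lesssim\gamma L^{-1/2}.$$

Choose an absolute $L$ that makes this error at most $\gamma/2$. Duality gives $W(P,Q)\ge\gamma/(2L')\gtrsim n\mathcal N$, as required. Theorem 1 with $d=n/4$ supplies the matching lower bound on $\rho(\mathcal A_a)$. □

### A.4 PROOF OF COROLLARY 1

A position belongs to exactly one of two prefixes for $|r_\pi(\ell)-r_{\pi'}(\ell)|$ values of $N$. Thus, for fixed orders with prefixes $X$ and $X'$,

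$$\frac{d_{\rm K}}{n+1}\le\mathbb E_N|X\triangle X'|\le\frac{2d_{\rm K}}{n+1}.\tag{14}$$

We also use the inequality $|X\triangle X'|^2\le4d_{\rm K}$ from C³. It holds because every pair in $(X\setminus X')\times(X'\setminus X)$ is reversed.

**Separate couplings.** We show that neighbors can be coupled with $\mathbb E|X\triangle X'|^2\lesssim\epsilon\sqrt d$. For a target change, the shared sampler moves only one position. Then $|X\triangle X'|\le2$, and the claim follows from Equation 14 and Appendix A.2.

For a control change, the coupling of $P^+$ with $\bar P$ makes one exchange with probability $O(\epsilon\sqrt d)$. An exchange also has $|X\triangle X'|\le2$. Since $\epsilon dn\le1$, Equation 8 couples $\bar P$ with $P_h$ at Kendall cost $O(\epsilon\sqrt d)$. Glue these two couplings to the corresponding two for $y'$, and apply Minkowski's inequality.

It follows that $\mathbb EM^2\lesssim\epsilon\sqrt d$ for every admissible score. Taylor's theorem and $\ell_\beta''\le\beta^2/4$ prove the upper bound. The mean of $M$ depends only on the marginals, so $(\mathbb EM)^2\lesssim\epsilon\sqrt d$ under every coupling.

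**A joint law.** Averaging $M^2$ over uniform signs $w$ gives $|X_y\triangle X_{y'}|$. By Theorem 1 and Equation 14, some $w$ has $\operatorname{avg}\mathbb EM^2\gtrsim\epsilon d$. Subtracting the squared means leaves $\operatorname{avg}\operatorname{Var}M\gtrsim\epsilon d$ for large $n$. Finally, $|M|\le n$, and $\ell_\beta''\ge\beta^2\sigma'(1)$ on $[-n,n]$. Taylor's theorem proves the lower bound. □

### A.5 PROOF OF THEOREM 3

**Construction.** Put $b=\min\{\lfloor\log_2K\rfloor,n/2\}$, $\lambda=a\kappa/12$, and $d=\lfloor\lambda^2b/8\rfloor$. Since $\rho\ge1$, we may assume that $b$ is large in terms of $a$. Then $\lambda^2b/16\le d\le n/16$.

Choose $\alpha\in(0,1/4]$ whose binary entropy, in nats, is below $\lambda^2/128$. There is a matrix $\Gamma\in\mathbb F_2^{b\times d}$ such that every nonzero $\chi\in\mathbb F_2^b$ has Hamming weights satisfying

$$|\chi|>\alpha b\quad\text{or}\quad|\Gamma^\top\chi|\ge d/4.\tag{15}$$

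Indeed, for a uniform matrix, Hoeffding's inequality bounds the failure probability of the second condition by $e^{-d/8}$. Fewer than $e^{d/8}$ vectors fail the first.

Use $b$ targets, and arrange $n/2$ other positions into $n/4$ ordered pairs. A pair is *split* if exactly one of its members lies in $S$. Call $S$ *good* if at least $d$ pairs are split. The expected fraction of split pairs is at least $1/2$, so $S$ is good with probability at least $1/3$.

For good $S$, let $u(S)\in\mathbb F_2^d$ record which member is revealed in each of the first $d$ split pairs, as in von Neumann's extractor. For $y\in\mathbb F_2^b$, give target $\ell$ the priority

$$g^y_\ell(S)=a(-1)^{(y+\Gamma u(S))_\ell}.$$

Non-targets have priority zero, as do all positions when $S$ is not good. This defines $2^b\le K$ selectors in $\mathcal B_a$, with laws $P_y$.

**Close pairs.** Adding a unit vector to $y$ changes one priority, so Equation 2 gives $W\le k$. Adding column $i$ of $\Gamma$ is compensated by exchanging the two members of the $i$th split pair whenever $S$ is good. This involution flips $u_i$ and maps $P_y$ to $P_{y+\Gamma e_i}$. In both cases, $W\le2n$.

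**Typical pairs.** By Equation 4, the function

$$f_y=\max_{u\in\mathbb F_2^d}\sum_{\ell\le b}(-1)^{(y+\Gamma u)_\ell}Z_\ell$$

is $(2/k)$-Lipschitz. Draw $y$ uniformly. Given a good $S$, the signs $\varsigma_\ell=g^y_\ell(S)/a$ are independent and uniform. For a masked target, Equation 5 gives

$$\mathbb E[\varsigma_\ell Z_\ell\mid S]=\frac1{2k}\sum_{p\notin S,\,p\ne\ell}\mathbb E\big[\sigma(g^y_p+a)-\sigma(g^y_p-a)\mid S\big]\ge a\kappa/2.$$

Goodness is invariant under complementing $S$, so each target is masked with probability $1/2$ given goodness. In the maximum, choose $u=u(S)$ for good $S$. For other $S$, choose $u=0$, which contributes mean zero. Hence $\mathbb E_y\mathbb E_{P_y}f_y\ge\lambda b$.

Now let $y'$ be an independent uniform candidate. For a fixed order, $f_y$ is a maximum of $2^d$ Rademacher sums, each with variance at most $b$. The subgaussian maximal inequality gives

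$$\mathbb E_{y,y'}\mathbb E_{P_{y'}}f_y\le\sqrt{2bd\log2}\le\lambda b/2.$$

By duality, $\mathbb E_{y,y'}W(P_y,P_{y'})\ge\lambda bk/4$.

**Expansion.** Independently of $y$, let $z$ be a uniform unit vector with probability $1/2$, and a uniform column of $\Gamma$ otherwise. Equation 15 implies $1-\mathbb E(-1)^{\chi\cdot z}\ge\alpha$ for every $\chi\ne0$. By Parseval's identity, every real function $\phi$ on $\mathbb F_2^b$ satisfies

$$\mathbb E(\phi(y)-\phi(y+z))^2\ge\alpha\,\mathbb E(\phi(y)-\phi(y'))^2.$$

Take a joint law with ratio $\rho$. For each realization, apply this inequality to $\phi(y)=\mathbf 1\{\ell\text{ precedes }p\text{ in }\pi_y\}$. Summing over position pairs and taking expectations gives

$$2n\rho\ge\mathbb Ed_{\rm K}(\pi_y,\pi_{y+z})\ge\alpha\,\mathbb Ed_{\rm K}(\pi_y,\pi_{y'})\ge\alpha\lambda bk/4.$$

Thus $\rho\ge\alpha\lambda b/16$, which proves the lower bound. □
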